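\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\ind{\mathbbm{1}}
\def\Zs{\mathcal{Z}_{\text{safe}}}
\def\poly{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Policy Gradients Solve Probabilistic Constrained Linear Control up to a Logarithmic Noise Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether policy gradients can find a globally good policy when the entire trajectory must be safe with probability $1-\delta$. We consider linear dynamics of any dimension and horizon, quadratic rewards and $m$ linear constraints, and we compare against all nonlinear, history-dependent policies. We first determine the price of affine policies. An affine policy is safe and nearly matches the reward of any safe policy that faces noise larger by a factor $O(\sqrt{\log m\,\log(m/\delta)})$. This factor does not depend on the system matrices, and it is the best possible up to a constant. We then prove that gradient ascent on the exact probability of safety finds such a policy. Starting from a controller that is only occasionally safe, and knowing neither the dynamics nor the safe set, it needs polynomially many episodes to return a $(1-\delta)$-safe policy that competes with every safe policy facing logarithmically larger noise.
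\end{abstract}

\begin{IEEEkeywords}
reinforcement learning, probabilistic constraint, policy gradient, global convergence, affine policy
\end{IEEEkeywords}

\section{Introduction}
\label{sec_intro}

A reinforcement learning (RL) agent that operates a physical system is often required to finish an episode, with high probability, without a single violation. Cumulative constraints~\cite{altman} express this requirement only indirectly~\cite{paternain}. Chen, Subramanian and Paternain~\cite{chen1} derived the gradient of the probability of a safe episode and used it in a penalized gradient ascent. They left open the convergence and the data efficiency of such algorithms. There are two obstacles. The probability is not concave in the policy parameters. Moreover, the optimal policy is a nonlinear function of many variables, so a small parametric class might contain no good policy.

Several works have since addressed probabilistic constraints. In~\cite{chen2} the variance of the gradient estimate is reduced, and a primal-dual method is analyzed on average. Finite-sample analyses of chance-constrained Markov decision processes (MDPs) appear in~\cite{lu}, and a safe gradient flow is studied in~\cite{mestres}. Optimal policies are characterized by dynamic programming~\cite{vinod,schmid}, whose implementation on a grid is exponential in the dimension. For linear systems, policy gradients converge globally without constraints~\cite{fazel} and under a variance-type constraint~\cite{zhao}. In both of these cases the optimal policy is itself affine.

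Under probabilistic constraints it is not. Control methods nevertheless restrict attention to affine disturbance feedback~\cite{bental,goulart}, which is tractable, and accept an unquantified loss~\cite{cinquemani,bartos}. The loss is known for some robust problems. It vanishes for a class of scalar systems~\cite{bip}. For two-stage covering problems the cost ratio is polynomial in general~\cite{bg} and nearly logarithmic under budgeted uncertainty~\cite{elhousni}. The multistage bounds of~\cite{bgs} depend on the symmetry of the support of the noise, and dual decision rules bound the loss numerically, one instance at a time~\cite{kuhn}. We know of no general bound under a joint probabilistic constraint. Nor do we know of a learning algorithm for such constraints that is polynomial in the dimension and the horizon and has a guarantee against nonlinear policies.

We provide both for the setting of Section~\ref{sec_problem}, which has linear dynamics and polyhedral safe sets. Section~\ref{sec_affine} shows that affine policies lose only a logarithmic factor in the noise level. Section~\ref{sec_pg} shows that the gradient of~\cite{chen1} attains a guarantee of this kind with polynomially many episodes. Section~\ref{sec_examples} gives examples showing that the factor of Section~\ref{sec_affine} is sharp and that it becomes polynomial for general convex safe sets.

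\section{Problem Formulation}
\label{sec_problem}

We consider an MDP with horizon $T$, a fixed initial state $S_0=s_0$, and dynamics
\begin{equation}\label{eq_dyn}
S_{t+1}=F_tS_t+B_tA_t+\sigma D_tW_{t+1},\qquad t=0,\dots,T-1 .
\end{equation}
States and actions are real vectors, the matrices $D_t$ have full column rank, and $\sigma>0$ is the \emph{noise level}. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\Phi$ for the standard normal distribution function.

\begin{assumption}\label{as_noise}
The vectors $W_1,\dots,W_T$ are independent, have mean zero and identity covariance, and satisfy $\E e^{\ip{v}{W_t}}\le e^{K^2|v|^2/2}$ for all $v$.
\end{assumption}

Gaussian noise satisfies this with $K=1$. Let $\mathcal F_t$ be generated by $W_1,\dots,W_t$ and an independent random seed. A \emph{policy} is any choice of $\mathcal F_t$-measurable actions $A_t$. Since the noise can be recovered from \eqref{eq_dyn}, these are all the randomized, history-dependent policies.

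Stack the actions and the noise into vectors $A$ and $W$. The trajectory $Z=(A_0,S_1,\dots,A_{T-1},S_T)\in\Real^N$ equals $z(A,\sigma W)$ for an affine map $z$. The safe trajectories form a polyhedron
\begin{equation}
\Zs=\{z\in\Real^N:\ y_i(z)\ge0,\ i=1,\dots,m\},
\end{equation}
where the \emph{slacks} $y_i$ are affine functions. For instance, keeping $S_1,\dots,S_T$ in a polyhedron with $f$ facets gives $m=fT$. The total reward of an episode is $-|x(Z)|^2$, where $x$ is a vector-valued affine map. This includes the sum of negative squared distances to a goal used in~\cite{chen1}. The value of a policy $\pi$ is $V_\sigma(\pi)=-\E|x(Z)|^2\le0$. We use the notion of safety of~\cite{paternain,chen1}.

\begin{definition}
A policy is $(1-\delta)$-safe at level $\sigma$ if its trajectory under \eqref{eq_dyn} satisfies $\Prob(Z\in\Zs)\ge1-\delta$.
\end{definition}

Our benchmark is the optimum over all policies,
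\begin{equation}\label{eq_problem}
P^\star(\sigma,\delta)=\sup_\pi\ V_\sigma(\pi)\qquad\text{s.t.}\quad \Prob(Z\in\Zs)\ge1-\delta,
\end{equation}
with $P^\star=-\infty$ if no policy is feasible.

A policy is \emph{affine} if $A=\bar a+U\sigma W$, where $U$ is \emph{causal}: its block $U_{tu}$, which multiplies $W_u$ in $A_t$, vanishes for $u>t$. We abbreviate $y_i(z(a,w))$ to $y_i(a,w)$, and likewise for $x$. For an affine policy write
\begin{equation}\label{eq_coeff}
y_i(\bar a+Uw,w)=\bar y_i+\ip{Y_i}{w},\qquad x(\bar a+Uw,w)=\bar x+Xw .
\end{equation}
These coefficients are affine in $(\bar a,U)$. Hence
\begin{equation}\label{eq_socp}
\sup_{\bar a,\ U\text{ causal}}\ -|\bar x|^2-\sigma^2|X|^2\qquad\text{s.t.}\quad \bar y_i\ge\sigma K\sqrt{2\log(m/\delta)}\,|Y_i|,\quad i=1,\dots,m,
\end{equation}
is a second-order cone program of polynomial size, of a kind that is standard in stochastic predictive control (see e.g.,~\cite{cinquemani}). Its objective is $V_\sigma$. At a feasible point each slack is negative with probability at most $\delta/m$, so the policy is $(1-\delta)$-safe. The next section bounds what is lost in passing from \eqref{eq_problem} to \eqref{eq_socp}.

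\section{The Price of Affine Policies}
\label{sec_affine}

The following theorem needs no stability, controllability or strict feasibility. The dimension and the horizon enter only through $\log m$.

\begin{theorem}\label{thm_affine}
Under Assumption~\ref{as_noise} there are constants $\varepsilon_0\in(0,1/4)$ and $C_0$, depending only on $K$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0<\delta\le1/2$, $\sigma>0$ and
\begin{equation}\label{eq_kappa}
\kappa\ge C_0\sqrt{\log(m/\varepsilon)\,\log(m/\delta)} .
\end{equation}
Let $\pi$ be any policy that is $(1-\varepsilon)$-safe and has finite value at level $\kappa\sigma$. Then there is an affine policy $\pi'$ that is feasible for \eqref{eq_socp}, hence $(1-\delta)$-safe at level $\sigma$, and satisfies
\begin{equation}
V_\sigma(\pi')\ge(1+\sqrt\varepsilon)\,V_{\kappa\sigma}(\pi).
\end{equation}
\end{theorem}

\begin{proof}
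The plan is to regress the actions of $\pi$ on the noise and to use that a nonnegative function has a small linear part. A plain regression fails for three reasons. The policy is arbitrary on unsafe episodes, its slacks may have heavy tails, and discarding the unsafe episodes makes the regression noncausal. Lemmas~\ref{lem_measure}, \ref{lem_slack} and \ref{lem_test} address these in turn.

Rescale the $D_t$ so that $\kappa\sigma=1$. Throughout the proof $C$ denotes constants that depend only on $K$, and $\varepsilon_0$ is taken small enough in terms of $K$. Assumption~\ref{as_noise} gives
\begin{equation}\label{eq_super}
\E\exp\Big(\sum_t\ip{v_t}{W_t}-\frac{K^2}{2}\sum_t|v_t|^2\Big)\le1
\end{equation}
whenever each $v_t$ is $\mathcal F_{t-1}$-measurable. For a fixed unit vector $v$ it follows that $\E\ip vW^4\le16K^4$. Since $\E\ip vW^2=1$, H\"older's inequality gives $\E|\ip vW|\ge1/(4K^2)$. Thus, with $c_1=1/(8K^2)$, for every $v$ and every event $\mathcal B$,
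\begin{equation}\label{eq_moments}
\E\ip vW_+\ge c_1|v|,\qquad \E\big[|\ip vW|\ind_{\mathcal B}\big]\le2K|v|\,\Prob(\mathcal B)^{3/4}.
\end{equation}

Let $A$ be the actions of $\pi$ and let $J=\E|x(A,W)|^2$. By Markov's inequality $|x(A,W)|^2\le J/\varepsilon$ with probability at least $1-\varepsilon$. Choose a polytope that lies between the centered balls of radii $\sqrt{J/\varepsilon}$ and $\sqrt{2J/\varepsilon}$. Intersect its preimage under $x$ with the safety constraints and with a large box. This gives a bounded polytope $\mathcal P$ of pairs $(a,w)$ such that
\begin{equation}\label{eq_P}
y_i\ge0\ \text{ and }\ |x|^2\le2J/\varepsilon\ \text{ on }\mathcal P,\qquad \Prob(\mathcal E)\ge1-3\varepsilon\ \text{ for }\ \mathcal E=\{(A,W)\in\mathcal P\}.
\end{equation}
The number of facets of $\mathcal P$ will play no role.

\begin{lemma}\label{lem_measure}
There is a probability measure $\nu$ with $\nu(\mathcal E)=1$, $\E_\nu W=0$ and $d\nu/d\Prob\le1+\alpha$, where $\alpha=C\varepsilon^{3/4}\le1$.
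\end{lemma}
\begin{proof}
Let $g$ range over random variables with $0\le g\le\ind_{\mathcal E}$. The pairs $(\E g,\E[gW])$ form a convex set, which is compact by weak-$*$ compactness. The minimax theorem gives
\begin{equation}
\max\{\E g:\ \E[gW]=0\}=\inf_v\max_g\E\big[g(1+\ip vW)\big]=\inf_v\E\big[\ind_{\mathcal E}(1+\ip vW)_+\big].
\end{equation}
By Jensen's inequality and \eqref{eq_moments}, $\E(1+\ip vW)_+\ge\max\{1,c_1|v|\}$. The complement of $\mathcal E$ contributes at most $3\varepsilon+2K|v|(3\varepsilon)^{3/4}\le C\varepsilon^{3/4}\max\{1,c_1|v|\}$ to this expectation. The maximizer therefore has $\E g\ge1-C\varepsilon^{3/4}$. Take $d\nu=g\,d\Prob/\E g$.
\end{proof}

Put $\tilde a=\E_\nu A$. By convexity $(\tilde a,0)\in\mathcal P$. Thus the largest noise-free slack
\begin{equation}
y_i^{\max}=\max\{y_i(a,0):\ (a,0)\in\mathcal P\}
\end{equation}
is well defined. Let $a^\circ$ be the average of $m$ maximizers, one for each $i$. By \eqref{eq_P},
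\begin{equation}\label{eq_center}
y_i(a^\circ,0)\ge y_i^{\max}/m\ \text{ for all } i,\qquad |x(a^\circ,0)|^2\le2J/\varepsilon .
\end{equation}

\begin{lemma}\label{lem_slack}
For every $i$ it holds that $\E_\nu\, y_i(A,W)^2\le C(y_i^{\max})^2$.
\end{lemma}
\begin{proof}
An optimal dual solution of the linear program that defines $y_i^{\max}$ remains dual feasible when $w=0$ is replaced by any other $w$. Hence there is a vector $q$ such that
\begin{equation}
0\le y_i(a,w)\le y_i^{\max}+\ip qw\qquad\text{for all }(a,w)\in\mathcal P .
\end{equation}
In particular $\ip{-q}{W}\le y_i^{\max}$ on $\mathcal E$. Then \eqref{eq_moments} yields
$c_1|q|\le\E\ip{-q}{W}_+\le y_i^{\max}+2K|q|(3\varepsilon)^{3/4}$, so that $|q|\le2y_i^{\max}/c_1$. Finally, $\nu\le2\Prob$ gives $\E_\nu y_i^2\le2\big((y_i^{\max})^2+|q|^2\big)$.
\end{proof}

Under $\nu$ an action may be correlated with future noise. We therefore regress with the help of a martingale that is close to $W$.

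\begin{lemma}\label{lem_test}
There are $\mathcal F_t$-measurable vectors $\xi_t$, of the same dimensions as the $W_t$, such that $\xi=(\xi_1,\dots,\xi_T)$ satisfies, for all unit vectors $v$ and all $u\ge0$:
\begin{enumerate}
\item[(a)] $\E_\nu[\xi_t\mid\mathcal F_{t-1}]=0$ and $\E_\nu\ip v\xi^2\le2$;
\item[(b)] $\nu\big(\ip v\xi>1+u\big)\le2e^{-u^2/(2K^2)}$;
\item[(c)] the matrix $M=\E_\nu[W\xi^\top]$ satisfies $\|M-I\|\le1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h_t$ be a bounded version of $\E_\nu[W_t\mid\mathcal F_{t-1}]$, and let $h=(h_1,\dots,h_T)$. With $v_t=h_t/K^2$, the exponential in \eqref{eq_super} has $\nu$-mean at most $1+\alpha$, and its exponent has $\nu$-mean $\E_\nu|h|^2/(2K^2)$. By Jensen's inequality,
\begin{equation}\label{eq_drift}
\E_\nu|h|^2\le2K^2\alpha .
\end{equation}
Let $\chi_t$ be the indicator of $\{|h_1|^2+\dots+|h_t|^2\le1\}$, which is $\mathcal F_{t-1}$-measurable, and define
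\begin{equation}
\xi_t=\chi_t(W_t-h_t).
\end{equation}
These are martingale differences under $\nu$. Splitting $v$ into blocks $v_t$, orthogonality gives $\E_\nu\ip v\xi^2\le\sum_t\E_\nu\ip{v_t}{W_t}^2\le2$. This proves (a).

Since $\sum_t\chi_t|h_t|^2\le1$, we have $\ip v\xi\le1+\sum_t\chi_t\ip{v_t}{W_t}$. By \eqref{eq_super} and the Chernoff bound, the last sum exceeds $u$ with $\Prob$-probability at most $e^{-u^2/(2K^2)}$. As $\nu\le2\Prob$, this proves (b).

For (c), write $\ip v{W-\xi}=\ip vh+\sum_t(1-\chi_t)\ip{v_t}{W_t-h_t}$. The terms of the sum are again martingale differences. By the Cauchy--Schwarz inequality and \eqref{eq_drift}, the second moment of the sum is at most
\begin{equation}
\sum_t\E_\nu\big[(1-\chi_t)\ip{v_t}{W_t}^2\big]\le\nu(|h|>1)^{1/2}\sum_t(32K^4)^{1/2}|v_t|^2\le C\sqrt\alpha .
\end{equation}
Using \eqref{eq_drift} once more, $\E_\nu\ip v{W-\xi}^2\le C\sqrt\alpha$. It follows that $\|M-\E_\nu WW^\top\|\le C\alpha^{1/4}$. Also $\E(d\nu/d\Prob-1)^2\le\alpha$, so the fourth moment bound gives $\|\E_\nu WW^\top-I\|\le4K^2\sqrt\alpha$. For small $\varepsilon_0$ these two estimates imply (c).
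\end{proof}

We can now construct the affine policy. Define
\begin{equation}
U=\E_\nu[A\xi^\top]M^{-1},\qquad \bar a=(1-\varepsilon^2)\tilde a+\varepsilon^2a^\circ .
\end{equation}
By Lemma~\ref{lem_test}(a), the blocks $\E_\nu[A_t\xi_u^\top]$ and $\E_\nu[W_t\xi_u^\top]$ vanish for $u>t$. Thus $M$ and $M^{-1}$ are block lower triangular, and $U$ is causal. For any affine map $f(a,w)=f_0+f_aa+f_ww$ we have $\E_\nu f(A,W)=f(\tilde a,0)$, because $\E_\nu W=0$. We also have $\E_\nu[f(A,W)\xi^\top]M^{-1}=f_aU+f_w$, because $\E_\nu\xi=0$. Writing $y_i$ and $x$ for $y_i(A,W)$ and $x(A,W)$, the coefficients in \eqref{eq_coeff} are therefore
\begin{align}
\bar y_i&=(1-\varepsilon^2)\E_\nu y_i+\varepsilon^2y_i(a^\circ,0), & Y_i^\top&=\E_\nu[y_i\xi^\top]M^{-1},\label{eq_ycoef}\\
\bar x&=(1-\varepsilon^2)\E_\nu x+\varepsilon^2x(a^\circ,0), & X&=\E_\nu[x\xi^\top]M^{-1}.\label{eq_xcoef}
\end{align}

We first verify feasibility. Let $\ell=2K\sqrt{\log(m/\varepsilon^2)}$ and let $v$ be a unit vector. Integrating Lemma~\ref{lem_test}(b) gives
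$\E_\nu(\ip v\xi-1-\ell)_+^2\le4K^2e^{-\ell^2/(2K^2)}=(2K\varepsilon^2/m)^2$.
Since $y_i\ge0$ holds $\nu$-almost surely, the Cauchy--Schwarz inequality and Lemma~\ref{lem_slack} yield
\begin{equation}\label{eq_level1}
\E_\nu[y_i\ip v\xi]\le(1+\ell)\E_\nu y_i+\E_\nu\big[y_i(\ip v\xi-1-\ell)_+\big]\le(1+\ell)\E_\nu y_i+C\varepsilon^2y_i^{\max}/m .
\end{equation}
Maximize over $v$ and use $\|M^{-1}\|\le2$, \eqref{eq_center} and \eqref{eq_ycoef}. We obtain
\begin{equation}
|Y_i|\le C\sqrt{\log(m/\varepsilon)}\;\bar y_i .
\end{equation}
As $\sigma=1/\kappa$, the constraints of \eqref{eq_socp} hold if $C_0$ is large enough.

It remains to bound the value. By Lemma~\ref{lem_test}(a), each coordinate $x_j$ satisfies $|\E_\nu[x_j\xi]|^2\le2\,\mathrm{Var}_\nu(x_j)$. Hence $|X|^2\le8\,\E_\nu|x-\E_\nu x|^2$. By \eqref{eq_center}, \eqref{eq_xcoef} and convexity, $|\bar x|^2\le|\E_\nu x|^2+2\varepsilon J$. We may assume $\kappa^2\ge8$, and so
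\begin{equation}
|\bar x|^2+\sigma^2|X|^2\le\E_\nu|x|^2+2\varepsilon J\le(1+\alpha+2\varepsilon)J\le(1+\sqrt\varepsilon)J .
\end{equation}
Theorem~\ref{thm_affine} follows.
\end{proof}

Replacing a vector-valued function by its linear part is the idea behind $K$-convexity~\cite{pisier}. Inequality \eqref{eq_level1} is a form of the level-one inequality~\cite{talagrand}, and \eqref{eq_drift} is an entropy bound on a drift in the style of~\cite{marton}. What allows us to use these tools here is the causal regression on the safe episodes, together with Lemma~\ref{lem_slack}, which removes all condition numbers. Solving \eqref{eq_socp} requires the dynamics and the safe set. In the next section both are unknown.

\section{Global Convergence of the Policy Gradient}
\label{sec_pg}

After each episode the learner observes the trajectory $Z$, the total reward, and the single bit $G=\ind(Z\in\Zs)$. We say that a point has \emph{margin} $\gamma$ if the closed ball of radius $\gamma$ around it lies in $\Zs$. Fix $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/2$.

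\begin{assumption}\label{as_learn}
The noise is standard Gaussian, $\sigma=1$, and the $D_t$ are invertible. The learner is given affine maps $\bar\mu_t$ and an integer $R\ge2$ such that:
\begin{enumerate}
\item[(i)] $R$ bounds $N$, $m$, $1/\varepsilon$, $1/\delta$ and the norms of $s_0$, $B_t$, $D_t$, $D_t^{-1}$, of the coefficients of $x$ and $\bar\mu_t$, and of all points of $\Zs$;
\item[(ii)] the trajectory of the controller $A_t=\bar\mu_t(S_t)$ has margin $1/R$ with probability at least $1/R$.
\end{enumerate}
\end{assumption}

The initial controller may thus fail in most episodes. Condition (ii) ensures that the gradient estimate of~\cite{chen1}, which is zero on unsafe episodes, sometimes carries information.

As in~\cite{chen1}, the policy is Gaussian with a fixed covariance, and its mean is a linear combination of features:
\begin{equation}\label{eq_policy}
A_t=\bar\mu_t(S_t)+u_t,\qquad u_t=\theta_t\phi_t+\rho\,\zeta_t .
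\end{equation}
Here the $\zeta_t$ are independent standard Gaussian vectors, and the matrices $\theta=(\theta_0,\dots,\theta_{T-1})$ are the parameters. Following~\cite{hazan}, the features are estimates of the past disturbances. Put $\psi_0=(1,u_0)$ and $\psi_t=(1,S_t,u_t)$ for $t\ge1$. Then $S_{t+1}=\Gamma_t\psi_t+D_tW_{t+1}$ for some unknown matrices $\Gamma_t$. The learner runs a first batch of episodes with $\theta=0$, computes the least squares estimates $\hat\Gamma_t$, and fixes
\begin{equation}
\phi_t=\big(1,\ S_1-\hat\Gamma_0\psi_0,\ \dots,\ S_t-\hat\Gamma_{t-1}\psi_{t-1}\big).
\end{equation}

Let $V(\theta)$ and $p(\theta)$ be the value and the probability of safety of \eqref{eq_policy}. The learner ascends the penalized objective $\mathcal L=V+\lambda p$ of~\cite{chen1}. Starting from $\theta^0=0$, it iterates
\begin{equation}\label{eq_update}
\theta^{k+1}=\mathrm{Proj}_{\{|\theta|\le\Theta\}}\big(\theta^k+\eta\,\hat g^k\big),\qquad k=0,\dots,I-1,
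\end{equation}
where $\hat g^k$ is the average, over a fresh batch of episodes run with $\theta^k$, of
\begin{equation}\label{eq_estimator}
\big(-|x(Z)|^2+\lambda G\big)\sum_{t=0}^{T-1}\nabla_\theta\log\pi_\theta(A_t\mid S_t,\phi_t).
\end{equation}
The first part of \eqref{eq_estimator} is REINFORCE~\cite{williams} and the second is the estimator of~\cite[Theorem 1]{chen1}. The output $\hat\theta$ is drawn uniformly from $\theta^0,\dots,\theta^{I-1}$.

\begin{theorem}\label{thm_pg}
There are an absolute constant $C$ and a choice of $\Theta$, $\lambda$, $1/\rho$, $1/\eta$, $I$ and the batch sizes as fixed powers of $R$ with the following property. Let Assumption~\ref{as_learn} hold, let $\kappa\ge C\log R$, and suppose that $P^\star(\kappa,\varepsilon)>-\infty$. Then the algorithm uses at most $R^C$ episodes and arithmetic operations, and with probability at least $1-1/R$,
\begin{equation}
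p(\hat\theta)\ge1-\delta\qquad\text{and}\qquad V(\hat\theta)\ge(1+\sqrt\varepsilon)\,P^\star(\kappa,\varepsilon)-\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
We use three lemmas. Lemma~\ref{lem_comp} produces a very safe target policy, Lemma~\ref{lem_landscape} shows that moving toward it increases the probability of safety, and Lemma~\ref{lem_features} accounts for the estimated features. We write $\poly$ for a quantity bounded by a fixed power of $R$ that does not depend on $\rho$. We choose $\rho\le1/R$ last, as a sufficiently small negative integer power of $R$.

Let $Z^0(W)$ be the trajectory of the initial controller. It is affine in $W$. Its projection on any unit vector is Gaussian and lies in $[-R,R]$ with probability at least $1/R$, so this projection has standard deviation at most $R^2$. Hence the linear part of $Z^0$ has operator norm at most $R^2$. Since $\Prob(|W|>2R)\le N/(4R^2)<1/R$, there is a point $w_0$ such that
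\begin{equation}\label{eq_w0}
|w_0|\le2R\quad\text{and}\quad Z^0(w_0)\text{ has margin }1/R .
\end{equation}
In particular $|Z^0(0)|\le\poly$. A correction $u_t$ is added to $A_t$, and afterwards acts like the change $D_t^{-1}B_tu_t$ in $W_{t+1}$. Consequently
\begin{equation}\label{eq_H}
Z=Z^0(W)+Hu,\qquad\text{with }\ \|H\|\le1+R^4 .
\end{equation}

We mark with $\circ$ the quantities obtained with the exact features $\phi_t^\circ=(1,D_0W_1,\dots,D_{t-1}W_t)$. By \eqref{eq_H}, the trajectory $Z^\circ(\theta)$ is affine in $\theta$ for each fixed $(W,\zeta)$. In particular $V^\circ$ is concave.

\begin{lemma}\label{lem_comp}
There are $\Theta\le\poly$ and $\gamma\in[1/\poly,1]$, depending only on $R$, and a parameter $\theta^\star$ with $|\theta^\star|\le\Theta$, such that $Z^\circ(\theta^\star)$ has margin $\gamma$ with probability at least $1-\poly\cdot\rho^4$, and
\begin{equation}\label{eq_compvalue}
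V^\circ(\theta^\star)\ge(1+\sqrt\varepsilon)P^\star(\kappa,\varepsilon)-\varepsilon/2 .
\end{equation}
\end{lemma}
\begin{proof}
Take a feasible policy whose value is within $\varepsilon/16$ of $P^\star(\kappa,\varepsilon)$. Apply Theorem~\ref{thm_affine} with noise level $2$, factor $\kappa/2$ and failure probability $\rho^4$. Condition \eqref{eq_kappa} holds because $m/\varepsilon$ and $m/\rho^4$ are at most fixed powers of $R$. We obtain an affine map $Z^1(w)=z(\bar a+Uw,w)$, with $U$ causal, such that
\begin{equation}
\Prob\big(Z^1(2W)\in\Zs\big)\ge1-\rho^4,\qquad -\E|x(Z^1(2W))|^2\ge(1+\sqrt\varepsilon)P^\star(\kappa,\varepsilon)-\varepsilon/8 .
\end{equation}
The constraints of \eqref{eq_socp} give $\bar y_i\ge|Y_i|$, so $Z^1(w)\in\Zs$ whenever $|w|\le1$. Thus the constant term of $Z^1$ has norm at most $R$, and its linear part has operator norm at most $R$. Define
\begin{equation}
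z^2=\frac{Z^0(w_0)+2R\,Z^1\big(-w_0/(2R)\big)}{1+2R}.
\end{equation}
The two noise arguments cancel in this average, so $z^2=z(a^2,0)$ for some action sequence $a^2$. By \eqref{eq_w0} and convexity, $z^2$ has margin $1/(3R^2)$.

Let $b=1/(32R^5)$ and $\gamma=b/(6R^2)$, and put
\begin{equation}
Z^\star=(1-b)\,Z^1\big(W/(1-b)\big)+b\,z^2=z\big((1-b)\bar a+ba^2+UW,\ W\big).
\end{equation}
This is the trajectory of an affine policy at level $1$. The point $Z^1(W/(1-b))$ lies on the segment from $Z^1(0)$ to $Z^1(2W)$. Hence $Z^\star$ has margin $2\gamma$ with probability at least $1-\rho^4$. The function $\E|x(Z^1(rW))|^2$ is nondecreasing in $r\ge0$, and $|x|^2\le4R^4$ on $\Zs$. By convexity, $\E|x(Z^\star)|^2\le\E|x(Z^1(2W))|^2+\varepsilon/8$.

Along $Z^\star$, the correction $A_t-\bar\mu_t(S_t)$ is affine in $W_1,\dots,W_t$ with coefficients at most $\poly$. It therefore equals $\theta_t^\star\phi_t^\circ$ for some $\theta^\star$ with $|\theta^\star|\le\poly$, and we let $\Theta$ be this bound. By \eqref{eq_H}, $Z^\circ(\theta^\star)=Z^\star+\rho H\zeta$. The last term lowers the value by at most $\poly\cdot\rho^2\le\varepsilon/4$. By Markov's inequality for the fourth moment, its norm exceeds $\gamma$ with probability at most $\poly\cdot\rho^4$.
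\end{proof}

\begin{lemma}\label{lem_landscape}
There is $c_\star\in[1/\poly,1]$ such that, for all $|\theta|\le\Theta$ and $\tau\in(0,1]$, the point $\theta^{(\tau)}=(1-\tau)\theta+\tau\theta^\star$ satisfies
\begin{equation}\label{eq_landscape}
p^\circ(\theta^{(\tau)})\ge p^\circ(\theta)+\tau c_\star\,p^\circ(\theta)\big(1-p^\circ(\theta)\big)-\poly\cdot\rho^4 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq_H}, $Z^\circ(\theta)$ is a $\Lambda$-Lipschitz function of $(W,\zeta)$, where $1\le\Lambda\le\poly$. Let $\mathcal A$ be the set of $(W,\zeta)$ for which $Z^\circ(\theta)\in\Zs$, and let $r=\tau\gamma/\Lambda\le1$. Suppose that $(W,\zeta)$ is within distance $r$ of $\mathcal A$ and that $Z^\circ(\theta^\star)$ has margin $\gamma$. Then $Z^\circ(\theta)=z'+e$ with $z'\in\Zs$ and $|e|\le\tau\gamma$, and so
\begin{equation}
Z^\circ(\theta^{(\tau)})=(1-\tau)z'+\tau\Big(Z^\circ(\theta^\star)+\frac{1-\tau}{\tau}e\Big)\in\Zs .
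\end{equation}
By Lemma~\ref{lem_comp}, $p^\circ(\theta^{(\tau)})+\poly\cdot\rho^4$ is thus at least the Gaussian measure of the $r$-neighborhood of $\mathcal A$.

Write $p=p^\circ(\theta)$. The claim is now clear if $p\in\{0,1\}$. Otherwise, the Gaussian isoperimetric inequality~\cite{lt} states that the $r$-neighborhood of a set of measure $p$ has measure at least $q(r)=\Phi(\Phi^{-1}(p)+r)$. Since $\Phi'\ge\frac12\min\{\Phi,1-\Phi\}$, we have $q'\ge p(1-q)/2$ on $[0,\infty)$. Hence $1-q(r)\le(1-p)e^{-pr/2}\le(1-p)(1-pr/4)$. This is \eqref{eq_landscape} with $c_\star=\gamma/(4\Lambda)$.
\end{proof}

\begin{lemma}\label{lem_features}
Suppose that $\|\hat\Gamma_t-\Gamma_t\|\le\rho^5$ for all $t$. Then, on the ball $|\theta|\le\Theta$,
\begin{equation}
|V|,\ |V^\circ|\le V_{\max},\qquad |V-V^\circ|+|p-p^\circ|\le\poly\cdot\rho^4,
\end{equation}
where $1\le V_{\max}\le\poly$. If moreover $\lambda\le\poly$, then \eqref{eq_estimator} is an unbiased estimate of $\nabla\mathcal L$, and both its second moment and $\|\nabla^2\mathcal L\|$ are at most $\poly/\rho^2$.
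\end{lemma}
\begin{proof}
Run the two policies with the same $(W,\zeta)$, and let $e=|\phi_T-\phi_T^\circ|$. Then $|u-u^\circ|\le\Theta e$ and $|Z-Z^\circ|\le\|H\|\Theta e$. Therefore
\begin{equation}
e\le\rho^5\big(\sqrt T+|Z|+|u|\big)\le\rho^5\big(\sqrt T+|Z^\circ|+|u^\circ|\big)+\rho^5(1+\|H\|)\Theta\,e .
\end{equation}
For small $\rho$ the last term is at most $e/2$. It follows that $e/\rho^5$, $|\phi_T|$, $|Z|$ and $|Z^\circ|$ are all at most $\poly\cdot(1+|W|+|\zeta|)$. This gives the claims on $V$ and $V^\circ$. The laws of $Z$ and $Z^\circ$ differ only in the conditional means of the actions. By the chain rule, their relative entropy is at most $\Theta^2\E e^2/(2\rho^2)\le\poly\cdot\rho^8$. Pinsker's inequality gives the claim on $p$.

The features are fixed affine functions of the observed history. Hence $Z$ has a nondegenerate Gaussian density $f_\theta$, which depends on $\theta$ only through the factors $\pi_\theta$. We have $\nabla\log f_\theta=(\zeta_t\phi_t^\top/\rho)_t$ and $\|\nabla^2\log f_\theta\|\le|\phi_T|^2/\rho^2$. Differentiating $\mathcal L=\int(-|x|^2+\lambda G)f_\theta$ once shows that \eqref{eq_estimator} is unbiased. Differentiating twice gives
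\begin{equation}
\|\nabla^2\mathcal L\|\le\rho^{-2}\,\E\big[(|x(Z)|^2+\lambda)(1+|\zeta|^2)|\phi_T|^2\big]\le\poly/\rho^2 .
\end{equation}
The second moment of \eqref{eq_estimator} is bounded in the same way.
\end{proof}

We now analyze the algorithm. Fix a power of $R$ for $\lambda$ with $8R^2V_{\max}/c_\star\le\lambda\le\poly$. Let $\beta=\poly/\rho^2$ bound $\|\nabla^2\mathcal L\|$, and set $\eta=1/\beta$ and $I=\rho^{-4}$.

In the first batch, the nonconstant part of $\psi_t$ is Gaussian. Its mean and covariance are at most $\poly$, and the eigenvalues of its covariance are at least $\rho^2$. The eigenvalues of $\E\psi_t\psi_t^\top$ are then at least $\rho^2/\poly$. By Chebyshev's inequality for the empirical moments in the normal equations, a number of episodes polynomial in $R$ and $1/\rho$ gives $\|\hat\Gamma_t-\Gamma_t\|\le\rho^5$ for all $t$, except with probability $1/(3R)$. Similarly, with batches of $\rho^{-17}$ episodes, Chebyshev's inequality and a union bound give $|\hat g^k-\nabla\mathcal L(\theta^k)|\le\rho^5$ for all $k<I$, except with probability $\poly\cdot\rho\le1/(3R)$. We work on these two events.

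The iterate $\theta^{k+1}$ maximizes $\ip{\hat g^k}{\theta-\theta^k}-\frac\beta2|\theta-\theta^k|^2$ over the ball. Applying Taylor's theorem to $\mathcal L(\theta^{k+1})$ and to $\mathcal L(\theta)$ around $\theta^k$, we obtain
\begin{equation}\label{eq_step}
\mathcal L(\theta^{k+1})\ge\mathcal L(\theta)-\beta|\theta-\theta^k|^2-4\Theta\rho^5\qquad\text{for all }|\theta|\le\Theta .
\end{equation}
With $\theta=\theta^k$, this shows that the decreases of $\mathcal L$ over the whole run add up to at most $4\Theta\rho\le1$. Assumption~\ref{as_learn}(ii) and \eqref{eq_H} give $p(0)\ge1/R-\poly\cdot\rho^4\ge1/(2R)$. Since $V\le0$, every iterate satisfies $\lambda p(\theta^k)\ge\mathcal L(0)-1\ge\lambda/(2R)-2V_{\max}$, and therefore
\begin{equation}\label{eq_alive}
p(\theta^k)\ge1/(4R).
\end{equation}

Next define $\Delta(\theta)=V^\circ(\theta^\star)-V(\theta)+\lambda c_\star\,p(\theta)(1-p(\theta))$. Apply \eqref{eq_step} with $\theta=(1-\rho^3)\theta^k+\rho^3\theta^\star$, for which $\beta|\theta-\theta^k|^2\le\poly\cdot\rho^4$. The concavity of $V^\circ$ and Lemmas~\ref{lem_landscape} and \ref{lem_features} give
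\begin{equation}
\mathcal L(\theta^{k+1})\ge\mathcal L(\theta^k)+\rho^3\Delta(\theta^k)-\poly\cdot\rho^4 .
\end{equation}
Each iterate with $\Delta(\theta^k)>\varepsilon/2$ thus increases $\mathcal L$ by at least $\rho^3\varepsilon/4$. As $-V_{\max}\le\mathcal L\le\lambda$, the number of such iterates is at most $4(\lambda+V_{\max}+1)/(\rho^3\varepsilon)\le I/(3R)$.

Altogether, with probability at least $1-1/R$ the output satisfies \eqref{eq_alive} and $\Delta(\hat\theta)\le\varepsilon/2$. Then $V(\hat\theta)\ge V^\circ(\theta^\star)-\varepsilon/2$, and \eqref{eq_compvalue} gives the claimed value. Moreover $\lambda c_\star\,p(\hat\theta)(1-p(\hat\theta))\le2V_{\max}$, so that
\begin{equation}
1-p(\hat\theta)\le\frac{8RV_{\max}}{\lambda c_\star}\le\frac1R\le\delta .
\end{equation}
All batch sizes and dimensions, and the number of iterations, are at most fixed powers of $R$. Theorem~\ref{thm_pg} follows.
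\end{proof}

Inequality \eqref{eq_landscape} is what replaces concavity. It concerns the exact joint probability, and the algorithm uses no union bound or convex surrogate. A step toward a very safe policy enlarges the set of noise sequences that lead to safe episodes, and isoperimetry converts this enlargement into a gain in probability.

\section{Tightness Examples}
\label{sec_examples}

Take $\varepsilon=\varepsilon_0$ and $\delta\le\varepsilon_0$ in Theorem~\ref{thm_affine}. If some policy is $(1-\delta)$-safe at level $1$, then an affine policy is $(1-\delta)$-safe at a level of order $1/\sqrt{\log m\,\log(m/\delta)}$. The next result shows that this order is exact in both $m$ and $\delta$.

\begin{theorem}\label{thm_lower}
There is an absolute constant $C$ with the following property. For every sufficiently large $m$ there is an instance with Gaussian noise, $T=2$ and at most $m$ constraints such that, for all $\delta\in[e^{-\sqrt m},1/4]$, some policy is $(1-\delta)$-safe at level $1$, while an affine policy can be $(1-\delta)$-safe at level $\sigma$ only if
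\begin{equation}
\sigma\le\frac{C}{\sqrt{\log m\,\log(m/\delta)}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $n=\lceil\sqrt m\rceil$ and $k=\lfloor(\log m)/8\rfloor$. Let $\mathcal V$ be a $1/2$-net of the unit sphere of $\Real^k$ with at most $5^k$ points. Its convex hull contains the centered ball of radius $1/2$. Hence every $w\in\Real^k$ is a nonnegative combination of $\mathcal V$ with total weight at most $2|w|$.

The state is $S_1=\sigma W_1$, where $W_1=(W^1,\dots,W^n)$ has $n$ blocks in $\Real^k$. The action $A_1$ has coordinates $a_{jv}$ for $j\le n$ and $v\in\mathcal V$. The constraints are
\begin{equation}\label{eq_example}
a_{jv}\ge0,\qquad \sum_{j,v}a_{jv}\le4n\sqrt k,\qquad \Big\|\sum_va_{jv}v-S_1^j\Big\|_\infty\le\frac1m\quad(j\le n).
\end{equation}
There are at most $n5^k+1+2nk\le m$ of them. At level $1$, representing each block as above uses total weight at most $2\sum_j|W^j|\le2\sqrt n\,|W_1|$. This policy is safe unless $|W_1|>2\sqrt{nk}$, which has probability at most $e^{-nk/2}\le\delta$.

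Now let $a_{jv}=\bar a_{jv}+\ip{g_{jv}}{W_1}$ be $(1-\delta)$-safe at level $\sigma$. Each constraint in \eqref{eq_example} holds with probability at least $1-\delta\ge3/4$. The first two families give
\begin{equation}\label{eq_indiv}
\bar a_{jv}\ge\Phi^{-1}(1-\delta)\,|g_{jv}|\ge|g_{jv}|/2,\qquad \sum_{j,v}\bar a_{jv}\le4n\sqrt k .
\end{equation}
By the third, each coordinate of $\sum_va_{jv}v-\sigma W^j$ has standard deviation at most $2/m$. Take the expected inner product of this vector with $W^j$. Denoting by $g^j_{jv}$ the $j$th block of $g_{jv}$, we get
\begin{equation}\label{eq_trace}
(\sigma-2/m)\,k\le\sum_v\ip{g^j_{jv}}{v}\le\sum_v|g^j_{jv}| .
\end{equation}
Given $L>0$, call $j$ \emph{bad} if $L|g^j_{jv}|>\bar a_{jv}$ for some $v$. If at most $n/2$ indices are bad, then summing \eqref{eq_trace} over the others and using \eqref{eq_indiv} yields
\begin{equation}\label{eq_sigma}
\sigma\le\frac2m+\frac{8}{L\sqrt k}.
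\end{equation}
By \eqref{eq_indiv}, no index is bad for $L=\Phi^{-1}(1-\delta)$. We claim that at most $n/2$ are bad for $L=c\sqrt{\log n}$, where $c$ is a small absolute constant. The larger of these two values of $L$ is at least a constant times $\sqrt{\log(m/\delta)}$, and the term $2/m$ is negligible for $\delta\ge e^{-\sqrt m}$. So the claim and \eqref{eq_sigma} prove the theorem.

For each bad $j$ choose a witness $v$ and put $e_j=-g_{jv}/\bar a_{jv}$. By \eqref{eq_indiv} this is well defined and $|e_j|\le2$. The $j$th block of $e_j$ has norm greater than $1/L$. Let $\mathcal J$ be a maximal set of bad indices whose vectors are at mutual distance at least $1/(2L)$. If $|e_j-e_{j'}|<1/(2L)$, then block $j'$ of $e_j$ has norm greater than $1/(2L)$. For a given $j$ this happens for at most $16L^2$ indices $j'$. Thus there are at most $16L^2|\mathcal J|$ bad indices.

We may assume $\mathcal J\neq\emptyset$. The variable $\max_{j\in\mathcal J}\ip{e_j}{W_1}$ is at most $1$ on safe episodes, so its median is at most $1$. It is $2$-Lipschitz in $W_1$, so its variance is at most $4$ and its mean is at most $3$. Sudakov's minoration~\cite{lt} states that for vectors at mutual distance at least $r$ this mean is at least $c'r\sqrt{\log|\mathcal J|}$, with $c'>0$ absolute. Hence $|\mathcal J|\le\exp(36L^2/c'^2)$. For $c=c'/12$ the number of bad indices is at most $16L^2n^{1/4}\le n/2$, as claimed.
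\end{proof}

A second example shows that the safe set cannot be an arbitrary convex set. Let $S_1=\sigma W_1\in\Real^d$ be Gaussian, let $A_1$ be a symmetric $d\times d$ matrix, and impose the convex constraints $A_1\succeq S_1S_1^\top$ and $\mathrm{tr}\,A_1\le2d$. At level $1$ the policy $A_1=S_1S_1^\top$ is safe with probability tending to one as $d$ grows. Suppose that an affine policy with mean $\bar A$ is $3/4$-safe at level $\sigma$. With probability at least $1/2$ it is safe at both $W_1$ and $-W_1$. Averaging the two gives $\bar A\succeq\sigma^2W_1W_1^\top$ and $\mathrm{tr}\,\bar A\le2d$. At least $d/2$ eigenvalues of $\bar A$ are then at most $4$. If $\Pi$ projects onto the corresponding eigenvectors, then $\sigma^2|\Pi W_1|^2\le4$ with probability at least $1/2$. This forces $\sigma=O(d^{-1/2})$, so the loss is polynomial in the dimension.

\section{Conclusions}
\label{sec_conclusions}

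We studied probabilistic constrained RL with linear dynamics and polyhedral safe sets. Relative to all policies, affine policies lose a factor $\Theta(\sqrt{\log m\,\log(m/\delta)})$ in the noise level in the worst case. Penalized ascent with the gradient of~\cite{chen1} reaches a safe and globally competitive policy, up to a logarithmic factor in the noise, in polynomially many episodes. For this class of systems, this answers the questions of convergence and data efficiency raised in~\cite{chen1}.

The results have limits. They apply to a polyhedral corridor between obstacles, but not to the choice of that corridor. The training episodes need not be safe, and the exponent in Theorem~\ref{thm_pg} is large. Finally, Theorem~\ref{thm_lower} concerns affine policies only. We do not know whether a nonlinear policy computable in polynomial time can reduce the logarithmic factor to a constant.

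\end{document}
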